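# How Much Importance Can a Confounder Fake? An Information Bound for Knockoff Swaps in Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features are often selected in the hope of finding causes. The knockoff procedure certifies associations, and a hidden confounder can create arbitrarily many of those. We bound the total importance that it can create. Suppose that the outcome has $K$ classes and that the feature distribution is known through a latent variable model with positive densities and conditionally independent features. Suppose also that the features are independent given the true confounder, which shares at most $b$ bits of information with them. The confounder may have any dimension, may act on the outcome in any way, and need not be the latent variable of the model. We prove that the knockoff swap importances of the features with no causal effect, net of a leakage term computed from the model, sum to at most $b+\sqrt{2b\log K}+2\log K$. The leading term is attained. If the conditional dependence of the features follows a $c$-colorable graph, the bound is multiplied by $c$. Under the same assumptions, we obtain a selection procedure for black-box classifiers that controls the causal false discovery rate in finite samples, although individual causes need not be identifiable. For uniform binary features and a binary outcome, its worst-case large-sample power, after a simple randomization, is optimal up to a factor $1+O(b^{-1/2})$.

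## 1 INTRODUCTION

Deciding which of many features affect an outcome is a basic task in statistics and machine learning. The Model-X knockoff procedure (Candès et al., 2018) addresses it with no model for $Y|X$: given the feature distribution $P^X$, it selects features while controlling the False Discovery Rate (FDR). Gimenez et al. (2019) showed how to sample knockoffs when the features are the observed leaves of a Bayesian network. They also proposed to score a feature by the change in a classifier's accuracy when the feature is swapped for its knockoff.

That work starts from the goal of finding causal features and, like most of the knockoff literature, relaxes it to conditional association. Latent variable models make the gap between the two easy to see. If a hidden node also affects $Y$, each of its children can be associated with $Y$ given all the other features. A valid knockoff procedure can then return a list that contains no cause at all.

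Several approaches try to close this gap. Special designs, such as genetic trios, remove the confounding (Bates et al., 2020). Wang and Blei (2019) adjust for a fitted latent variable, but this does not in general identify causal effects (D'Amour, 2019; Ogburn et al., 2019). Miao et al. (2023) restore identification from auxiliary variables or a majority of null features, together with completeness and an identifiable latent model. Zheng et al. (2021) bound effects under a Gaussian copula, again with an identifiable latent model. Jiang et al. (2023) bound the effect of a single treatment when the confounder has small entropy.

These methods aim at individual effects. FDR control asks only that most of a list be causal, so it leads to a different question: how much importance can one confounder fake over all features together?

**Our Contributions.** We work with a categorical outcome and a known $P^X$, given by a latent variable model with positive densities. We assume a bound of $b$ bits on the mutual information between the features and the confounder. Given either the confounder or the model's latent variable, the features must factorize over a common $c$-colorable graph. Conditional independence is the case $c=1$.

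First, we prove that the swap importances of the non-causes, net of the model's leakage, sum to at most $c(b+\sqrt{2b\log K}+2\log K)$, and that $cb$ is attained. For $c=1$ and large $b$, one bit of confounding therefore buys one unit of spurious importance. Thirty binary confounders acting jointly have about $10^9$ states, yet for a binary outcome the bound is less than 38.

Second, we derive a procedure with finite-sample control of the causal FDR. It needs no outcome model, sparsity or negative controls.

Third, for uniform binary features and a binary outcome, we find the best possible worst-case power at FDR level $q$, up to a factor $1+O(b^{-1/2})$. With $s$ causes of importance $\tau$, full power becomes possible at $qs\tau=(1+o(1))cb$ as $b\to\infty$.

## 2 KNOCKOFF BACKGROUND

We observe i.i.d. copies of $(X,Y)$, where $X=(X_1,\dots,X_d)$ and $Y$ takes $K\ge2$ values. A continuous outcome can be binned first. Features may be discrete or continuous, and their densities refer to a fixed $\sigma$-finite product measure. Logarithms are natural, and mutual information is measured in bits.

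A *knockoff* $\tilde X$ is sampled from $X$ alone, in such a way that exchanging $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$ for each $j$. We write $X^T$ for $X$ with the coordinates in $T$ replaced by their knockoffs, and $X^j$ for $X^{\{j\}}$. Every $X^T$ has law $P^X$.

**Definition 2.1 (Causal model).** A causal model draws a hidden $H\sim\pi$, then $X$ from a density $p(x|h)$, and then $Y$ with probabilities $\kappa(y|x,h)$. Feature $j$ is a *non-cause* if $\kappa$ does not depend on $x_j$, and a (direct) *cause* otherwise. If $\mathcal N$ is the set of non-causes, the *causal FDR* of a selection $\hat{\mathcal S}$ is
$$\mathbb E\left[\frac{|\hat{\mathcal S}\cap\mathcal N|}{|\hat{\mathcal S}|\vee1}\right].$$

The causal model is unknown. The analyst has a *working model* for the features, such as the network used to sample knockoffs. It consists of a latent $Z\sim\pi'$ and densities $p'(x|z)$. The variable $Z$ need not have any causal meaning.

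**Assumption $(b,c)$.**

1. The working model has $p'(x|z)>0$ everywhere, and its marginal density is the true density $p(x)$ of $X$.
2. There is a $c$-colorable graph $G$ on the features such that every $p(\cdot|h)$ and every $p'(\cdot|z)$ is a product of nonnegative functions of the cliques of $G$.
3. $I(X;H)\le b$.

The graph $G$ need not be known. When each feature is a leaf whose parents are all hidden, $G$ is empty and $c=1$. When the features also form a Bayesian network among themselves, $G$ can be its moral graph. The third condition holds whenever $H$ has at most $2^b$ states, but it also allows continuous and high-dimensional $H$.

**Definition 2.2 (Swap importance).** Let $F(x)$ be the vector of class probabilities of $Y$ given $X=x$. The swap importance of feature $j$ is
$$\tau_j=\tfrac12\,\mathbb E\,\|F(X)-F(X^j)\|_1 .$$
A *swap score* is a function $\varphi_j(x,\tilde x,y)\in[-1,1]$ that changes sign when $x_j$ and $\tilde x_j$ are exchanged. We write $\theta_j=\mathbb E\,\varphi_j(X,\tilde X,Y)$.

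The Swap statistic of Gimenez et al. (2019), evaluated on held-out data, is the average of such a score. That score compares whether a classifier is correct when both of its $j$th inputs hold $x_j$ and when both hold $\tilde x_j$. The importance $\tau_j$ is the best mean that any score can achieve.

**Proposition 2.1.** *Every swap score has $\theta_j\le\tau_j$. For a fixed estimate $\hat F$, the score $\varphi_j=\operatorname{sign}(\hat F_y(x)-\hat F_y(x^j))$ has $\theta_j\ge\tau_j-2\,\mathbb E\|\hat F(X)-F(X)\|_1$.*

The proof is in Appendix A.1.

## 3 BOUNDING SPURIOUS IMPORTANCE IN LATENT VARIABLE MODELS

We begin with examples of what a confounder can do, and then prove that it cannot do much more.

**What a Confounder Can Fake.** Let $X$ be uniform on $\{\pm1\}^d$, with the valid knockoff $\tilde X=-X$ and a constant $Z$. We call this the *uniform design*. If $H$ determines $b$ features and $Y$ is their product, computed from $H$, then $b$ non-causes each have importance 1. This importance can be spread over any number of features.

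We also consider a milder kind of confounding. Call a causal model *$\Gamma$-bounded* if changing one coordinate of $x$ changes the density of $H$ given $X=x$ by a factor of at most $\Gamma$. This follows from the odds ratio condition of Rosenbaum (2002), imposed on each feature given the others.

**Proposition 3.1.** *In the uniform design with $K=2$:*

*(a) For positive integers $b,c,m$ and $d=bcm$, there is a model satisfying Assumption $(b,c)$ in which every feature is a non-cause of importance $1/m$. The total is $cb$.*

*(b) For positive integers $v,w$ with $v$ odd, let $d=b=vw$ and $\Gamma=2w$. There is a $\Gamma$-bounded model satisfying Assumption $(b,1)$ that has no causes and total importance at least $\sqrt{\Gamma b}/6$.*

The constructions are in Appendix A.2.

**Leakage of the Working Model.** The variable $Z$ could itself be the confounder, so we must discount what a swap reveals about it.

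**Definition 3.1 (Leakage).** For fixed $(x,\tilde x)$, let
$$\rho_j(z)=\frac{p'(x^j|z)/p(x^j)}{p'(x|z)/p(x)}$$
be the factor by which swapping feature $j$ changes the posterior of $Z$. Let $\|\cdot\|_k$ be the $L^k$ norm under the posterior of $Z$ given $X=x$. The leakage of order $k$ is
$$\lambda_j(k)=\mathbb E\,\|\rho_j\vee1\|_k-1,$$
where the expectation is over $(X,\tilde X)$.

Leakage depends only on the working model and the knockoff sampler. At order $k=1$ it is the swap importance of feature $j$ for predicting $Z$. It is zero when the working model has no hidden node.

**The Information Bound.** The following is our main result.

**Theorem 3.2.** *Let Assumption $(b,c)$ hold and let $\tilde X$ be any valid knockoff. For every $k\ge1$ and every set $A$ of at most $k$ non-causes,*
$$\sum_{j\in A}\big(\tau_j-\lambda_j(k)\big)\ \le\ \beta:=c\left(b+\sqrt{2b\log K}+2\log K\right).$$
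*If the causal model is also $\Gamma$-bounded, then $\beta$ can be replaced by $c\,(4\sqrt{\Gamma b\log K}+2\log K)$.*

The proof is in Appendix A.3. By Proposition 3.1, the leading term $cb$ cannot be improved. For $c=1$ and $K=2$, neither can the order $\sqrt{\Gamma b}$.

The main point is that $\beta$ does not grow with $|A|$. For $c=1$, applying Pinsker's inequality to each feature gives only the order $\sqrt{b|A|}$. A majority vote of $s$ features has total importance of order $\sqrt s$, so that estimate cannot exclude that a few bits explain the whole vote.

The proof rests on a comparison between $H$ and $Z$. The products of the posterior ratios $\rho_j$, over features that are not adjacent in $G$, have expectations determined by $P^X$. The corresponding expectations for $H$ can be no larger. Thus the working model controls an exponential moment of the unknown confounder, and this prevents many swaps from pushing its posterior in the same direction.

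For the uniform design, $\sum_j\tau_j$ is the total $L^1$ influence of $F$. It is classical that the total influence of a decision tree is at most its expected depth (O'Donnell, 2014), and O'Donnell and Servedio (2007) proved a square-root bound for monotone functions. Up to lower-order terms, Theorem 3.2 extends the first fact from partitions into subcubes to arbitrary mixtures of product measures. Bounds on $L^1$ influence in terms of degree are due to Bačkurs and Bavarian (2014) and Filmus et al. (2016). The factorization we use is the rectangle property of communication protocols (Bar-Yossef et al., 2004), and we combine it with the classical device of Riesz products. The quantities $I(X_j;H|X_{-j})$ in the proof were used for multiple treatments by Ranganath and Perotte (2018).

**Size of the Leakage.** Leakage is small when no single feature matters much for inferring $Z$.

**Proposition 3.3.** *Let the features be independent given $Z$.*

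*(a) Suppose that $Z$ and the features take finitely many values, with all $p'(x_j|z)\ge a>0$. Let $\epsilon_j$ be the Bayes error for predicting $Z$ from $X_{-j}$. Then $\lambda_j(k)\le2a^{-2k}\epsilon_j$.*

*(b) Suppose that $Z$ is Gaussian and $X_j|Z\sim N(a_j^\top Z,\psi_j)$. Sample knockoffs by drawing $Z$ from its posterior and redrawing the features independently. Let $\ell_j=\operatorname{Var}(a_j^\top Z|X)/\psi_j$. If $k\ell_j\le1/8$, then $\lambda_j(k)\le3\sqrt{\ell_j}+8k\ell_j$. Moreover, $\sum_j\ell_j\le\dim Z$.*

The proof is in Appendix A.4. In (a), if $a$ is fixed and $\epsilon_j$ is exponentially small in $d$, so is the leakage for $k$ up to a small multiple of $d$. In (b), with a fixed number of factors and comparable $\ell_j$, the leakage is $O(d^{-1/2}+k/d)$.

## 4 POWER ANALYSIS: SELECTING CAUSAL FEATURES

Theorem 3.2 implies that few non-causes can have high importance. We now turn this into a selection rule.

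**A Step-Up Procedure.** We train a classifier on one part of the data and evaluate swap scores on the rest, as do Watson and Wright (2021) and Tansey et al. (2022). The threshold has one term for confounding and one for sampling error.

> **Algorithm 1: Causal Selection by Knockoff Swaps**
>
> **Input:** $n$ held-out observations; scores $\varphi_j$ built from other data; levels $0<\alpha<q<1$; an integer $1\le k\le d$; the budget $\beta$ of Theorem 3.2.
>
> 1. Sample a knockoff independently for each held-out observation.
> 2. Let $W_j$ be the average of $\varphi_j$ over these observations.
> 3. For $i=1,\dots,k$, set $\delta_i=2\sqrt{\log(2d/(\alpha i))/n}$ and
> $$\mathcal S_i=\Big\{j:\ W_j-\lambda_j(k)>\frac{\beta}{(q-\alpha)i}+\delta_i\Big\}.$$
> 4. Return $\hat{\mathcal S}=\mathcal S_i$ for the largest $i$ with $|\mathcal S_i|\ge i$. If there is no such $i$, return the empty set.

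**Theorem 4.1.** *Under Assumption $(b,c)$, the following hold conditionally on the scores.*

*(a) Algorithm 1 has causal FDR at most $q$ for every $n$.*

*(b) Let $A$ be a set of $s\le k$ features with*
$$\gamma:=\min_{j\in A}\big(\theta_j-\lambda_j(k)\big)-\frac{\beta}{(q-\alpha)s}>0 .$$
*If $0<\varepsilon<1$ and $n>6\gamma^{-2}\log\frac{2d}{\alpha\varepsilon}$, then $A\subset\hat{\mathcal S}$ with probability at least $1-\varepsilon$.*

The proof is in Appendix A.5. Its treatment of sampling error follows the self-consistency argument of Blanchard and Roquain (2008) and Wang and Ramdas (2022).

**Optimal Power.** Part (b) requires the total importance of $A$ to exceed about $\beta/q$. In the worst case, no procedure avoids this requirement.

Consider the uniform design with $K=2$. Fix $q\in(0,1)$ and positive integers $b,c,m,w$, and set $s=mw\le d$ and $\tau=1/m$. Call a possibly randomized procedure *valid* if its causal FDR is at most $q$ at every sample size, in every model with this design that satisfies Assumption $(b,c)$. Power is the expected fraction of causes selected. Define
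$$\Pi=\sup_{\text{valid procedures}}\ \inf_{\text{models}}\ \liminf_{n\to\infty}\ \text{power},$$
where the infimum is over such models with exactly $s$ causes, each of importance at least $\tau$.

**Theorem 4.2.** *In this setting, with $\beta=c(b+\sqrt{2b\log2}+2\log2)$,*
$$\min\Big\{1,\ q\max\Big(1,\frac{s\tau}{\beta}\Big)\Big\}\ \le\ \Pi\ \le\ \min\Big\{1,\ q\max\Big(1,\frac{s\tau}{cb}\Big)\Big\}.$$

The proof is in Appendix A.6. The two sides differ by a factor of at most $\beta/(cb)=1+O(b^{-1/2})$, uniformly in all other parameters. The upper bound applies to every valid procedure, whether or not it uses knockoffs.

## 5 EXAMPLES

**The Need for a Known Feature Distribution.** In the uniform design, let $Y$ be the majority of an odd number $s\ge32\beta^2/q^2$ of the features. The scores $\varphi_j=(x_j-\tilde x_j)y/2$ need no training, and the causes have $\theta_j\ge(2s)^{-1/2}$. Take $\alpha=q/2$ and $k=d$. By Theorem 4.1, all causes are selected with probability at least $1-\varepsilon$ once $n>48s\log(4d/(q\varepsilon))$.

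For $c=1$, $b\ge1$, fixed $q$ and $\varepsilon$, and the smallest such $s$, this is $O(b^2\log d)$ observations. Without knowledge of $P^X$, exponentially many in $b$ are needed.

**Proposition 5.1.** *Let the features take finitely many values and let $b$ be a positive integer. Suppose that a procedure based on $n$ observations has causal FDR at most $q$ whenever the features are independent given an $H$ with at most $2^b$ states, whatever $P^X$ is. Then $\mathbb P(\hat{\mathcal S}\ne\emptyset)\le q+n^22^{-b-1}$ under every law of $(X,Y)$.*

The proof is in Appendix A.7.

**The Need for a Leakage Term.** Let $Y=H=Z$ be a uniform sign. Given $Z$, let the $d\ge2$ features be independent signs with mean $Z/\sqrt d$. Redraw them from a posterior sample of $Z$ to obtain knockoffs. The score $(x_j-\tilde x_j)y/2$ has mean $\mathbb E\operatorname{Var}(Z|X)/(2\sqrt d)$, and Jensen's inequality gives
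$$\mathbb E\operatorname{Var}(Z|X)\ge\Big(\sum_x\sqrt{p(x|1)\,p(x|{-1})}\Big)^2=(1-1/d)^d\ge\tfrac14 .$$
The total spurious importance is at least $\sqrt d/8$, although $b=c=1$. So Theorem 3.2 would be false without a leakage term.

**Single Causes Cannot Be Certified.** Take any causal model with binary features and replace $H$ by $(H,X_j)$. Let the outcome read $x_j$ from this new confounder. The law of $(X,Y)$ and the graph are unchanged, the information grows by at most one bit, and $j$ becomes a non-cause.

Hence a test of "$j$ is a non-cause" that is valid under Assumption $(b+1,c)$ has power at most its level under Assumption $(b,c)$. In the majority example we can therefore select all the causes with FDR control, while no one of them can be certified on its own.

**Discussion.** A latent variable model for the features constrains every confounder that shares its factorization, including confounders that the model does not represent. This constraint is enough to control the causal FDR.

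The guarantee has limits. The bounds $b$ and $c$ are supplied by the analyst and should be varied as in a sensitivity analysis. Dense dependence given the confounder makes $c$ large. The procedure is useful only when many features together have importance well above $\beta$ and their leakage. Our optimality result is a worst-case statement for the uniform design, and particular outcome laws may allow smaller budgets. Finally, we assume that $P^X$ is known exactly. Proposition 5.1 limits how far this can be relaxed, and guarantees for an estimated working model remain open.

## APPENDIX

## A Proofs

### A.1 Proof of Proposition 2.1: Swap Scores

Let $\Delta=F(X)-F(X^j)$. Since $Y$ is independent of $\tilde X$ given $X$, we have $\theta_j=\mathbb E\sum_yF_y(X)\varphi_j(X,\tilde X,y)$. Averaging this expression with its image under the $j$th swap gives
$$\theta_j=\tfrac12\,\mathbb E\sum_y\Delta_y\,\varphi_j(X,\tilde X,y)\le\tau_j .$$
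Define $\hat\Delta$ from $\hat F$ in the same way. Then $\Delta_y\operatorname{sign}(\hat\Delta_y)\ge|\Delta_y|-2|\hat\Delta_y-\Delta_y|$. The plug-in score therefore has $\theta_j\ge\tau_j-\mathbb E\|\hat\Delta-\Delta\|_1$. The claim follows from the triangle inequality, because $X^j$ has the law of $X$. ∎

### A.2 Proof of Proposition 3.1: Confounders That Fake Importance

**Block construction.** We give a construction that is also used in Appendix A.6. Take disjoint blocks $B_1,\dots,B_m$ of $w$ features each, and write $\chi_B(x)=\prod_{j\in B}x_j$. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $X$, and let $Y=\chi_{B_J}(X)$. Then
$$F_y(x)=\tfrac12\Big(1+\frac ym\sum_{i=1}^m\chi_{B_i}(x)\Big).\tag{1}$$
Flipping a feature in a block changes each $F_y$ by $1/m$, so its importance is $1/m$.

Choose any subsets $N_i\subset B_i$ of size $w_0=\min(w,cb)$. Split each $N_i$ into at most $b$ groups of size at most $c$. Let $H$ consist of $J$ and the product of the features over each group in $N_J$. Then $I(X;H)\le b$.

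Given $H$, the features are uniform subject to one constraint on each of those groups. Their law therefore factorizes over the graph that makes every group a clique, and this graph is $c$-colorable. Finally, $Y$ is a function of $H$ and of the features in $\bigcup_i(B_i\setminus N_i)$. Drawing $H$, then $X$, then $Y$ gives a causal model with observed law (1) in which all other features are non-causes.

**(a)** Take $w=cb$ in this construction.

**(b)** Obtain $H\in\{\pm1\}^d$ by flipping each coordinate of $X$ independently with probability $1/(2w+1)$. The features are independent given $H$, the model is $2w$-bounded, and $I(X;H)\le d=b$. Split the features into $v$ blocks of size $w$, and let $Y$ be the majority of the $v$ signs $\chi_B(H)$.

The correlation between the majority of $v$ uniform signs and one of them is $\binom{v-1}{(v-1)/2}2^{1-v}\ge(2v)^{-1/2}$. For $j\in B$, apply Proposition 2.1 to the score $(\chi_B(x)-\chi_B(x^j))y/2$:
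$$\tau_j\ge\mathbb E[\chi_B(X)Y]\ge\Big(\frac{2w-1}{2w+1}\Big)^w\frac1{\sqrt{2v}}\ge\frac1{3\sqrt{2v}}.$$
The last step holds because the power is increasing in $w$. Summing over the $vw$ features gives $\sqrt{\Gamma b}/6$. ∎

### A.3 Proof of Theorem 3.2: The Information Bound

Split $A$ into its $c$ color classes. It suffices to prove each bound without the factor $c$ for one class, so assume that $A$ is an independent set of $G$. We may also assume that $\lambda_j(k)<\infty$ for all $j\in A$. Fix $t\in(0,1/2]$.

Every $X^T$ has law $P^X$. Hence, for almost every $(x,\tilde x)$ and all $T$,
$$0<p(x^T)=\int p(x^T|h)\,\pi(dh)=\int p'(x^T|z)\,\pi'(dz)<\infty .$$
Fix such a pair in Steps 1 and 2. Let $\nu$ and $\nu_j$ be the posteriors of $H$ at $x$ and $x^j$, and let $\nu'$ be the posterior of $Z$ at $x$. The absolutely continuous part of $\nu_j$ with respect to $\nu$ has density
$$r_j(h)=\frac{p(x^j|h)/p(x^j)}{p(x|h)/p(x)}\qquad\text{on }\{h:p(x|h)>0\}.$$

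**Step 1: Comparison with the working model.** Each clique of $G$ contains at most one element of $A$. So for $T\subset A$ and $p(x|h)>0$,
$$\prod_{j\in T}\frac{p(x^j|h)}{p(x|h)}=\frac{p(x^T|h)}{p(x|h)}.$$
The same identity holds for $p'$. Integrating both identities gives
$$\int\prod_{j\in T}r_j\,d\nu\ \le\ \frac{p(x^T)}{p(x)}\prod_{j\in T}\frac{p(x)}{p(x^j)}\ =\ \int\prod_{j\in T}\rho_j\,d\nu'.\tag{2}$$
The first relation is an inequality because the integral omits those $h$ with $p(x|h)=0$. The second is an equality because $p'>0$.

Let $L=\sum_{j\in A}(\|\rho_j\vee1\|_k-1)$. For every $S\subset A$,
$$\begin{aligned}
\int\prod_{j\in S}(1-t+tr_j)\,d\nu
&\le\int\prod_{j\in S}(1-t+t\rho_j)\,d\nu'\\
&\le\int\prod_{j\in A}\big(1-t+t(\rho_j\vee1)\big)\,d\nu'\\
&\le\prod_{j\in A}\big(1-t+t\|\rho_j\vee1\|_k\big)\ \le\ e^{tL}.
\end{aligned}\tag{3}$$
For the first line, expand the product and apply (2) to each term; all coefficients are nonnegative. The second line enlarges each factor and inserts factors that are at least 1. The third uses Hölder's inequality with $|A|\le k$, and then Minkowski's inequality.

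**Step 2: A pointwise bound on importance.** Put $g_j=\log(1-t+tr_j)$. This is $\nu$-integrable because $\log(1-t)\le g_j\le tr_j$. Define the measure
$$\eta_j=t(\nu_j-\nu)-g_j\,\nu .$$
Its singular part with respect to $\nu$ is nonnegative, and its density is $t(r_j-1)-\log(1+t(r_j-1))\ge0$. So $\eta_j$ is nonnegative. Its total mass is
$$M_j=-\int g_j\,d\nu=\mathrm{KL}\big(\nu\,\|\,(1-t)\nu+t\nu_j\big).$$

Write $\kappa_y(h)=\kappa(y|x,h)$. Each $j\in A$ is a non-cause, so $F_y(x^j)=\int\kappa_y\,d\nu_j$. Hence
$$t\big(F_y(x^j)-F_y(x)\big)=\int\kappa_y\,d\eta_j+\int\kappa_y\,g_j\,d\nu .\tag{4}$$
Let $S_y=\{j\in A:F_y(x^j)>F_y(x)\}$, and sum (4) over all $y$ and all $j\in S_y$. The left side becomes $\frac t2\sum_{j\in A}\|F(x^j)-F(x)\|_1$. The first terms on the right sum to at most $\sum_{j\in A}M_j$, since $\eta_j\ge0$ and $\sum_y\kappa_y=1$.

For the second terms, suppose that $F_y(x)>0$, since otherwise they vanish. Apply Jensen's inequality under the probability measure $\kappa_y\nu/F_y(x)$, and then use $\kappa_y\le1$ and (3):
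$$\int\kappa_y\sum_{j\in S_y}g_j\,d\nu\le F_y(x)\log\frac{\int\kappa_y\prod_{j\in S_y}(1-t+tr_j)\,d\nu}{F_y(x)}\le F_y(x)\Big(tL+\log\frac1{F_y(x)}\Big).$$
These bounds sum over $y$ to at most $tL+\log K$. Taking expectations over $(X,\tilde X)$, we obtain
$$t\sum_{j\in A}\big(\tau_j-\lambda_j(k)\big)\le\sum_{j\in A}\mathbb E M_j+\log K.\tag{5}$$

**Step 3: Symmetrization and information.** For $u\in[-1,1]$ and $\sigma=1-2t$, define
$$D_t(u)=\frac{1+u}2\log\frac{1+u}{1+\sigma u}+\frac{1-u}2\log\frac{1-u}{1-\sigma u}.$$
Let $\bar\nu_j=(\nu+\nu_j)/2$, and write $\nu=(1+u_j)\bar\nu_j$ and $\nu_j=(1-u_j)\bar\nu_j$. The $j$th swap exchanges $\nu$ with $\nu_j$ and preserves the law of $(X,\tilde X)$. Therefore
$$\mathbb EM_j=\mathbb E\int D_t(u_j)\,d\bar\nu_j.\tag{6}$$

For any probability measure $Q$,
$$\int D_{1/2}(u_j)\,d\bar\nu_j=\tfrac12\mathrm{KL}(\nu\|\bar\nu_j)+\tfrac12\mathrm{KL}(\nu_j\|\bar\nu_j)\le\tfrac12\mathrm{KL}(\nu\|Q)+\tfrac12\mathrm{KL}(\nu_j\|Q),$$
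because the right side exceeds the middle by $\mathrm{KL}(\bar\nu_j\|Q)$. Take $Q$ to be the law of $H$ given $X_{-j}=x_{-j}$. The right side then has expectation $(\log2)\,I(X_j;H|X_{-j})$.

Let $U_j$ collect the features outside $A$ and those in $A$ with index below $j$. Let $V_j$ collect those in $A$ with index above $j$. The factorization makes $X_j$ and $V_j$ independent given $(H,U_j)$, so
$$I(X_j;H|X_{-j})\le I(X_j;H,V_j|U_j)=I(X_j;H|U_j).$$
By the chain rule, the last terms sum over $j\in A$ to $I(X_A;H|X_{A^c})\le b$. Thus
$$\sum_{j\in A}\mathbb E\int D_{1/2}(u_j)\,d\bar\nu_j\le b\log2.\tag{7}$$

**Step 4: The leading constant.** Expanding the logarithms gives
$$D_t(u)=\sum_{i\ge1}\omega_i\,a_i\,u^{2i},\qquad\omega_i=\frac1{2i(2i-1)},$$
where
$$a_i=1-2i\sigma^{2i-1}+(2i-1)\sigma^{2i}=\mathbb P\big(\mathrm{Bin}(2i,2t)\ge2\big).$$
Here $\sum_i\omega_i=\log2$, and $a_i=1$ when $t=1/2$. The sequence $a_i$ is nondecreasing and $u^{2i}$ is nonincreasing. Chebyshev's sum inequality with weights $\omega_i$ therefore gives
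$$(\log2)\,D_t(u)\le D_t(1)\,D_{1/2}(u)=\log\Big(\frac1{1-t}\Big)D_{1/2}(u).$$
Combining this with (5), (6) and (7),
$$\sum_{j\in A}\big(\tau_j-\lambda_j(k)\big)\le\frac1t\Big(b\log\frac1{1-t}+\log K\Big).$$

Write $t=\xi/(1+\xi)$ with $\xi\in(0,1]$. Since $(1+\xi)\log(1+\xi)\le\xi+\xi^2/2$, the right side is at most
$$b(1+\xi/2)+(1+1/\xi)\log K.$$
If $b\ge2\log K$, take $\xi=\sqrt{2(\log K)/b}$. Otherwise take $\xi=1$ and use $b/2\le\sqrt{2b\log K}$. In both cases we obtain at most $b+\sqrt{2b\log K}+2\log K$.

**Step 5: Bounded confounders.** In a $\Gamma$-bounded model, $(1-u_j)/(1+u_j)\in[1/\Gamma,\Gamma]$. It follows that $1/(1-u_j^2)\le(1+\Gamma)^2/(4\Gamma)\le\Gamma$. A union bound gives $a_i\le\binom{2i}2(2t)^2=2t^2/\omega_i$. Since $D_{1/2}(u)\ge u^2/2$,
$$D_t(u_j)\le\frac{2t^2u_j^2}{1-u_j^2}\le4\Gamma t^2D_{1/2}(u_j).$$
Now (5), (6) and (7) bound the sum by $4\Gamma bt+(\log K)/t$. If $\Gamma b\ge\log K$, take $t=\sqrt{(\log K)/(4\Gamma b)}$. Otherwise take $t=1/2$. In both cases we obtain at most $4\sqrt{\Gamma b\log K}+2\log K$. ∎

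### A.4 Proof of Proposition 3.3: Size of the Leakage

The ratio $\rho_j$ equals $p'(\tilde x_j|z)/p'(x_j|z)$ divided by its posterior mean.

**(a)** This unnormalized ratio lies in $[a,1/a]$, so $\rho_j\le a^{-2}$. Hence $(\rho_j\vee1)^k-1\le ka^{-2k}(\rho_j-1)_+$. Using $v^{1/k}-1\le(v-1)/k$, we get $\lambda_j(k)\le a^{-2k}\lambda_j(1)$.

The quantity $\lambda_j(1)$ is the expected total variation distance between the posteriors of $Z$ at $X$ and at $X^j$. Each of these is at expected distance $\epsilon_j$ from the point mass at the Bayes prediction based on $X_{-j}$. So $\lambda_j(1)\le2\epsilon_j$.

**(b)** Let $\zeta,\zeta'$ denote standard normal variables. Under the posterior, $\rho_j$ has the law of $\exp(v\zeta-v^2/2)$, where $v\ge0$ and $v^2=(\tilde x_j-x_j)^2\ell_j/\psi_j$. For $a\ge0$,
$$\mathbb Ee^{a|\zeta|}=2\Phi(a)e^{a^2/2}\le e^{a+a^2/2}.$$
Thus $\|\rho_j\vee1\|_k\le e^{v+kv^2/2}$. Over the randomness in $(X,\tilde X)$, the variable $v^2$ has the law of $2\ell_j\zeta'^2$. By Cauchy–Schwarz and $k\ell_j\le1/8$,
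$$1+\lambda_j(k)\le e^{\sqrt{2\ell_j}+2\ell_j}(1-4k\ell_j)^{-1/4}\le e^{\sqrt{2\ell_j}+4k\ell_j}.$$
The last exponent is at most 1, and $e^a-1\le2a$ on $[0,1]$. This proves the bound on $\lambda_j(k)$.

Finally, we may take $Z$ to be standard Gaussian. With $B=\sum_ja_ja_j^\top/\psi_j$, the posterior covariance is $(I+B)^{-1}$. Hence $\sum_j\ell_j=\operatorname{tr}\big((I+B)^{-1}B\big)\le\dim Z$. ∎

### A.5 Proof of Theorem 4.1: FDR Control and Sample Size

By Hoeffding's inequality, $W_j-\theta_j$ exceeds $\delta>0$ with probability at most $e^{-n\delta^2/2}$. The same holds for $\theta_j-W_j$.

**(a)** For $i\le k$, let
$$A_i=\Big\{j\in\mathcal N:\ \tau_j-\lambda_j(k)>\frac\beta{(q-\alpha)i}\Big\}.$$
Then $|A_i|\le(q-\alpha)i$. Otherwise $A_i$ would contain a subset of size $\lfloor(q-\alpha)i\rfloor+1\le k$, and this subset would violate Theorem 3.2.

Set $e_j=\exp\big(n(W_j-\theta_j)_+^2/4\big)$. For $v>1$ we have $\mathbb P(e_j>v)\le v^{-2}$, so $\mathbb Ee_j\le2$. Since $\theta_j\le\tau_j$, every non-cause in $\mathcal S_i\setminus A_i$ has $W_j-\theta_j>\delta_i$, and hence $e_j>2d/(\alpha i)$. Simultaneously for all $i$,
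$$|\mathcal S_i\cap\mathcal N|\le(q-\alpha)i+\frac{\alpha i}{2d}\sum_{j=1}^de_j .$$
A nonempty output satisfies $|\mathcal S_i|\ge i$. The false discovery proportion is therefore at most $q-\alpha+\frac{\alpha}{2d}\sum_je_j$, which has expectation at most $q$.

**(b)** With probability at least $1-\varepsilon$, every $j\in A$ has $W_j\ge\theta_j-\sqrt{2\log(s/\varepsilon)/n}$. By Cauchy–Schwarz,
$$\delta_s+\sqrt{\frac{2\log(s/\varepsilon)}n}\le\sqrt{\frac{6\log(2d/(\alpha\varepsilon))}n}<\gamma .$$
On this event $A\subset\mathcal S_s$, so the selected index is at least $s$. The sets $\mathcal S_i$ increase with $i$, and hence $A\subset\hat{\mathcal S}$. ∎

### A.6 Proof of Theorem 4.2: Optimal Power

**Upper bound.** Generate the law (1) with a constant $H$. This model has exactly $s=mw$ causes, each of importance $\tau$.

By Appendix A.2, the same observed law arises under Assumption $(b,c)$ when any $w_0=\min(w,cb)$ chosen features of each block are non-causes, along with all features outside the blocks. Choose these subsets uniformly at random. Every feature is then a non-cause with probability at least $w_0/w$, and the law of $\hat{\mathcal S}$ does not depend on the choice. Averaging the FDR guarantee over the choice gives
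$$q\ge\frac{w_0}w\,\mathbb P(\hat{\mathcal S}\ne\emptyset).$$
Since $w=s\tau$, the power in the model with constant $H$ is at most $q\max(1,s\tau/(cb))$ at every sample size.

**Lower bound.** Selecting everything with probability $q$, and nothing otherwise, is valid and has power $q$. It remains to treat the case $s\tau>\beta$.

Choose $q'\in[q,1)$ and $\alpha\in(0,q')$ with $(q'-\alpha)s\tau>\beta$. Estimate $F$ by empirical conditional frequencies on half of the data, and use the plug-in scores of Proposition 2.1. With probability $q/q'$, run Algorithm 1 on the other half at level $q'$ with $k=d$. Otherwise select nothing. This procedure is valid by Theorem 4.1(a).

The feature space is finite, so $\hat F\to F$ and $\theta_j\to\tau_j$ almost surely. The leakage is zero. For the set of causes, the gap $\gamma$ therefore has a positive limit, and Theorem 4.1(b) shows that the power tends to $q/q'$. Letting $q'$ decrease to $\max(q,\beta/(s\tau))$ completes the proof. ∎

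### A.7 Proof of Proposition 5.1: Unknown Feature Distributions

Fix a law $P$ of $(X,Y)$ and draw a list of $2^b$ independent points from it. For each list, consider the causal model in which $H$ is a uniform index and $(X,Y)$ is the point with that index. The features are independent given $H$, and none is a cause. Hence $\mathbb P(\hat{\mathcal S}\ne\emptyset)\le q$ for every list, and also on average over lists.

The $n$ sampled indices are distinct with probability at least $1-n^22^{-b-1}$. Conditionally on this event, and on average over lists, the observations are i.i.d. from $P$. The averaged law of the data is thus within total variation distance $n^22^{-b-1}$ of $P^{\otimes n}$, which proves the claim. ∎
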